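# Choosing Hunter's Tree Before the Response to an Epidemic or Cyber Attack

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the network response model of Goldberg, Leyffer and Safro, the infection probability of a node with $d$ neighbors is controlled by Hunter's bound, on a tree that is fixed before it is known which neighbors stay open. This paper asks which joint probabilities should be retained at that stage, and how many are needed. We measure a choice by the factor by which the node's threshold must be relaxed to admit every response that the complete pairwise data prove safe. Events may be arbitrarily dependent, and joint probabilities serve as lower estimates, as they do in Hunter's bound. The maximum spanning tree can lose a factor arbitrarily close to $d-1$. For a given threshold, we compute in polynomial time a forest that loses $O(\sqrt d)$ and yields a single linear knapsack constraint. In the worst case, no method based on $O(d)$ joint probabilities has a loss of smaller order, even if it uses their exact values. With $m\ge d-1$ retained pairs, we show that the best worst-case loss is $\min\{\sqrt d,\,d^2/m\}$, up to a factor $O(\log^{3/2}d)$. Thus, up to that factor, one tree is as good as $d^{3/2}$ pairs.

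**Keywords:** Probability bounds, network optimization, integer programming, universal approximation, cybersecurity, epidemiology.

**AMS-MSC2020:** 60E15, 90C10, 90C35, 68W25.

## 1 Introduction and Background

An operator who faces a spreading infection may shut down some nodes of a network to protect the others. Goldberg, Leyffer and Safro [4] model this decision as an integer program. It maximizes the utility of the open nodes, subject to a threshold on the probability that each open node is infected in the next period. This is the probability of a union of events, one for each open neighbor. To allow dependent events while keeping the program small, they replace it by Hunter's bound [6, 13]. For a node with $d$ neighbors, they retain the $d-1$ joint probabilities on a maximum weight spanning tree.

That tree is the best one if all neighbors stay open. The purpose of the program, however, is to close some of them, and the same tree must then serve all $2^d$ subsets. We ask what this commitment costs, whether another tree costs less, and how quickly the cost falls when more pairs are retained. For mutually independent events the exact constraint becomes linear after taking logarithms, so the question concerns dependent events.

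The cost is measured by a worst-case factor in the threshold, which we call the *loss* and define in Section 2.1. The maximum spanning tree has loss of order $d$. A different forest has loss $O(\sqrt d)$, provided that the events of closed neighbors may be used to cover those of open ones. Further pairs then help by at most a polylogarithmic factor until about $d^{3/2}$ are retained. Beyond that point the loss is inversely proportional to their number $m$.

The lower bounds apply to every method that uses the retained joint probabilities as lower estimates. They also apply to methods that must tolerate a fixed relative error in the data. For exact data we obtain the matching order only when $m=O(d)$. The following subsections relate these results to earlier work.

### 1.1 Bounds on the Probability of a Union

Hailperin [5] expressed the sharp bound on a union, given the probabilities of some intersections, as an exponentially large linear program. Kaski, Mannila and Mohapatra [9] showed that computing the optimal interval is $\mathcal{NP}$-hard. Boros et al. [1] developed polynomially computable bounds, including the sharp bound when joint probabilities are only bounded from below. Padmanabhan and Natarajan [10] computed sharp bounds when the known pairs form a given tree, and compared different trees numerically.

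These works bound one specified event. We are not aware of an earlier guarantee for one selection of pairs that must serve every subfamily.

### 1.2 Universal Approximation and Committee Selection

Fixing a solution before the demand is known is the subject of universal approximation, introduced by Jia et al. [7]. They obtained a polylogarithmic ratio for Steiner trees in metric spaces. For set cover with $n$ elements they obtained $\Theta(\sqrt n)$ with unit costs and $O(\sqrt{n\log n})$ with general costs. The metric result does not apply here, because our costs are asymmetric. The set cover result is the closest precedent for the square root, and Proposition 9 adapts its greedy idea. In our setting there is the added difficulty that the costs in a lower bound must come from actual events.

Our algorithms use the landmarks and clusters of Thorup and Zwick [11]. To make all clusters small without losing a logarithm, we use the approximately stable committees of Jiang, Munagala and Wang [8], which build on [3]; see [2] for improved constants. The interval construction in Proposition 6 is a dual solution of the kind used for directed Steiner trees by Wong [12].

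## 2 Preliminary Analysis and Models

We first define the loss and state the main theorem. We then examine the maximum spanning tree and prove two lemmas about sharp bounds.

### 2.1 Bounding the Infection Probability with Retained Pairs

Fix a node with neighbor set $N$, where $d=|N|\ge2$. Let $A_j$ be the event that neighbor $j$ infects the node if left open. Any family of events can arise in this way, at the center of a star with transmission probabilities one. Write

$$q_j=P(A_j),\qquad r_{jk}=P(A_j\cap A_k),\qquad c_{jk}=q_k-r_{jk}=P(A_k\setminus A_j).$$

Then $c_{kk}=0$ and $c_{\ell k}\le c_{\ell j}+c_{jk}$.

Let $F$ be a set of retained pairs and let $S\subseteq N$ be the set of open neighbors. Define

$$g_F(S)=\min_{\mathcal T}\Big\{\sum_{j\in S}q_j-\sum_{\{j,k\}\in\mathcal T}r_{jk}\Big\},$$

where $\mathcal T\subseteq F$ ranges over forests with vertex set $S$. If each component of $\mathcal T$ is oriented away from a root, the expression in braces equals

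$$\sum_{\text{roots }k}q_k+\sum_{\text{arcs }(j,k)}c_{jk}. \tag{1}$$

The constraint of [4] bounds $g_F(S)$ by the node's threshold, with $F$ a maximum spanning tree. When $F$ contains all pairs, $g_F(S)$ is Hunter's bound reoptimized for $S$, which we denote by $H(S)$. The events of closed neighbors may also be used, so

$$\hat g_F(S)=\min_{R\supseteq S}g_F(R)$$

is a valid bound as well.

Let $U_F(S)$ be the maximum of $P(\bigcup_{j\in S}A'_j)$ over all families of events with

$$P(A'_j)=q_j\quad(j\in N),\qquad P(A'_j\cap A'_k)\ge r_{jk}\quad(\{j,k\}\in F). \tag{2}$$

This is the best bound that any method can derive from the retained lower estimates. Let $U_F^=(S)$ be the same maximum with equality throughout (2). Write $U$ for $U_F$ when $F$ contains all pairs. By (1),

$$P\Big(\bigcup_{j\in S}A_j\Big)\le U^=_F(S)\le U_F(S)\le\hat g_F(S)\le g_F(S),\qquad U(S)\le H(S). \tag{3}$$

**Definition 1.** The *loss* of $F$ at level $\lambda\in(0,1)$ is

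$$\max\{U_F(S)/\lambda \mid S\subseteq N,\ U(S)\le\lambda\}.$$

Let $\alpha(d,m)$ be the supremum, over all families of $d$ events and all levels, of the least loss of a set of at most $m$ pairs.

The selection of $F$ may inspect $\lambda$ and all the pairwise data, but not $S$. Thus $m$ counts the joint probabilities on which the final constraint relies.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for $d-1\le m\le\binom d2$,*

$$c_0\min\Big\{\frac{\sqrt d}{\log^{3/2}d},\ \frac{d^2}{m}\Big\}\ \le\ \alpha(d,m)\ \le\ \min\Big\{34\sqrt d,\ \frac{7d^2}{m}\Big\}.$$

*For rational data, a set of pairs that meets the upper bound can be computed in deterministic polynomial time. Moreover, $\alpha(d,m)=\Theta(\sqrt d)$ when $m=O(d)$. All of this also holds if $U_F$ and $U$ are replaced by $\hat g_F$ and $H$ in Definition 1.*

In particular, $\alpha(d,m)=\Theta(d^2/m)$ for $m\ge d^{3/2}\log^{3/2}d$. In view of (3), the upper bounds follow from Propositions 6 and 8, and the lower bounds from Propositions 10 and 11.

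### 2.2 The Maximum Spanning Tree

Even $F=\emptyset$ has loss at most $d$, since $U(S)\le\lambda$ implies $q_j\le\lambda$ for $j\in S$. The construction of [4] can be almost this weak, for two separate reasons.

**Proposition 2.** *Let $d\ge3$ and $\epsilon>0$.*

*(a) There are events with a unique maximum spanning tree $\mathcal T$ and a set $S$ such that $U^=_{\mathcal T}(S)\ge(d-1-\epsilon)H(S)>0$.*

*(b) There are events such that every spanning tree $\mathcal T$ has a set $S$ with $g_{\mathcal T}(S)\ge(d/2)H(S)>0$.*

*Proof.* (a) Let $0<\delta\le1$ and $0<\theta\le1/(2d)$. Let $A_1$ have probability $2d\theta$ and contain disjoint events $C,Z_2,\dots,Z_d$, with $P(C)=\theta$ and $P(Z_j)=\delta\theta$. Put $A_j=C\cup Z_j$ for $j\ge2$. Then $r_{1j}>r_{jk}$ for distinct $j,k\ge2$, so $\mathcal T$ is the star centered at 1.

For $S=\{2,\dots,d\}$ we have $H(S)=\theta+(d-1)\delta\theta$. The data on the star are also satisfied by disjoint subsets of $A_1$, so $U^=_{\mathcal T}(S)=(d-1)(1+\delta)\theta$. The ratio tends to $d-1$ as $\delta\to0$.

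(b) Take identical events of positive probability, and let $S$ be the larger color class of $\mathcal T$. $\square$

Part (a) shows that the tree must be changed. Part (b) shows that a tree bound must also use closed neighbors.

### 2.3 Two Lemmas on the Sharp Bound

An *$F$-system* is a family $(B_j)_{j\in N}$ of sets in a finite measure space such that

$$\mu(B_k)\le q_k\quad(k\in N),\qquad \mu(B_k\setminus B_j)\le c_{jk}\quad(\{j,k\}\in F,\text{ in both orders}). \tag{4}$$

Its *value* on $S$ is $\mu(\bigcup_{j\in S}B_j)$. The inequalities (4) survive if all sets are intersected with a common set, or if $\mu$ is scaled down. They are the dual constraints of the directed cut relaxation for Steiner trees [12].

**Lemma 3.** *$U_F(S)$ is the smaller of 1 and the supremum of the values on $S$ of $F$-systems.*

*Proof.* Events that satisfy (2) form an $F$-system. Conversely, take a system of value $v$. Restrict it to $\bigcup_{j\in S}B_j$, scale it to mass $\min\{1,v\}$, and add an outcome that lies in no set. This gives a probability law on $2^N$, with $B_j=\{C\subseteq N\mid j\in C\}$.

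The laws that satisfy (4) and have value at least $\min\{1,v\}$ form a compact set. Choose one that maximizes $\sum_j\mu(B_j)$, and put $\delta_j=q_j-\mu(B_j)$. Suppose that $\max_j\delta_j>0$, and let $M$ be the set of maximizers. For $k\in M$, $j\notin M$ and $\{j,k\}\in F$,

$$c_{jk}-\mu(B_k\setminus B_j)=c_{kj}-\mu(B_j\setminus B_k)+\delta_k-\delta_j>0.$$

Since $\mu(B_k)<1$ for $k\in M$, some outcome $C\not\supseteq M$ has positive mass. Move a small amount of mass from $C$ to $C\cup M$. The only left-hand sides in (4) that can increase are $\mu(B_k)$ and $\mu(B_k\setminus B_j)$ with $k\in M$ and $j\notin M$, and these have slack. The value does not decrease, so this contradicts maximality. Hence every $\delta_j$ is zero, and (4) becomes (2). $\square$

The next lemma allows us to ignore events that are much more likely than the level. Put

$$J=\{j\in N\mid q_j\le3\lambda\}.$$

**Lemma 4.** *Suppose that $U(S)\le\lambda<1$. Then $S\subseteq J$. If $(B_j)_{j\in J}$ satisfies (4) for all indices and all pairs in $J$, then its value on $S$ is at most $2\lambda$.*

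*Proof.* The first claim holds because $q_j\le U(S)$ for $j\in S$. Suppose that the second fails. After restricting and scaling, the space is $W=\bigcup_{j\in S}B_j$, and $2\lambda<\mu(W)\le3\lambda$. Put $B_j=\emptyset$ for $j\notin J$. On $W\times[0,1)$, let $\mu'$ be half the product of $\mu$ and Lebesgue measure, and define

$$B'_j=\big(B_j\times[0,1)\big)\cup\big(W\times[0,\min\{1,q_j/(3\lambda)\})\big).$$

Then $\mu'(B'_k)\le\frac12(q_k+q_k)$. If $j\notin J$, then $B'_j$ is the whole space, so $B'_k\setminus B'_j$ is empty. If $j\in J$, then for every $k\in N$,

$$\mu'(B'_k\setminus B'_j)\le\tfrac12\big(c_{jk}+\max\{0,q_k-q_j\}\big)\le c_{jk}.$$

We have a system for all pairs whose value is $\mu(W)/2>\lambda$. Lemma 3 gives $U(S)>\lambda$, a contradiction. $\square$

## 3 Selecting the Pairs

We now prove the upper bounds. In Sections 3.1–3.3 the level $\lambda$ is fixed, and we may assume that $J\ne\emptyset$.

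### 3.1 Hubs and Clusters

For a set $D\subseteq J$ of *hubs*, define the residual probabilities and the clusters

$$\rho_k(D)=\min\big(\{q_k\}\cup\{c_{hk}\mid h\in D\}\big),\qquad C_j(D)=\{k\in J\mid c_{jk}<\rho_k(D)\}.$$

Thus $C_j(D)$ consists of the events that $j$ covers better than every hub does. Let $F_D$ be the forest of stars that joins each $k\notin D$ to a hub attaining $\rho_k(D)$, with $F_\emptyset=\emptyset$. By (1), the affine function

$$\kappa_D(S)=\sum_{h\in D}q_h+\sum_{k\in S}\rho_k(D)$$

satisfies $\kappa_D(S)\ge g_{F_D}(S\cup D)\ge\hat g_{F_D}(S)$ for every $S\subseteq N$.

Regard each $k$ as a voter who ranks the candidates $j$ by $c_{jk}$. A set of hubs with small clusters is then an approximately stable committee. The next lemma is a version of results in [3, 8], and we do not claim it as new.

**Lemma 5.** *The following sets $D\subseteq J$ can be computed in deterministic polynomial time.*

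*(a) Given $K\subseteq J$, an integer $0\le a\le d$ and a probability vector $\nu$ on $J$: a set with $|D|\le a$ and $\sum_j\nu_j|C_j(D)\cap K|\le|K|/(a+1)$.*

*(b) Given $b>0$: a set with $|D|\le b$ and $|C_j(D)|\le48d/b$ for every $j\in J$.*

For completeness, a proof is given in Appendix A.

### 3.2 A Knapsack Formulation

**Proposition 6.** *Let $D$ be given by Lemma 5(b) with $b=6\sqrt d$. Then every $S$ with $U(S)\le\lambda$ satisfies $\kappa_D(S)\le34\sqrt d\,\lambda$.*

*Proof.* Write $\rho_k=\rho_k(D)$ and $s=8\sqrt d$, so that $|C_j(D)|\le s$ for $j\in J$. Consider the disjoint union of intervals

$$\{(k,t)\mid k\in S,\ 0\le t<\rho_k\},$$

with Lebesgue measure divided by $s$. For $j\in J$, let $B_j$ consist of the points $(k,t)$ with $t\ge c_{jk}$.

The set $B_j$ meets the $k$th interval only if $k\in C_j(D)$, so it meets at most $s$ intervals. In each of them its length is

$$\rho_k-c_{jk}\le q_k-c_{jk}=r_{jk}\le q_j.$$

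For $\ell\in J$, the length of $B_j\setminus B_\ell$ in each of them is at most $\max\{0,c_{\ell k}-c_{jk}\}\le c_{\ell j}$. Hence (4) holds for all indices and pairs in $J$.

For $k\in S$, the set $B_k$ contains the whole $k$th interval. The value on $S$ is therefore $\sum_{k\in S}\rho_k/s$, which is at most $2\lambda$ by Lemma 4. It follows that

$$\kappa_D(S)\le3\lambda b+2\lambda s=34\sqrt d\,\lambda.\qquad\square$$

**Example 1.** In the instance of Proposition 2(a), take the single hub $D=\{2\}$. For $S=\{2,\dots,d\}$ we get $\kappa_D(S)=(1+\delta)\theta+(d-2)\delta\theta=H(S)$. The pairs that the maximum spanning tree discards recover Hunter's bound for this response exactly.

We now return to the network $(V,E)$, adding a subscript $i$ for the node. Let $x_i=1$ mean that node $i$ is open, let $S_i(x)$ be its set of open neighbors, and let $T_i\in(0,1]$ be its threshold. Nodes with at most one neighbor already have linear constraints, so assume that every degree $d_i$ is at least two. Apply Proposition 6 with $\lambda_i=T_i/(34\sqrt{d_i})$, and put $M_i=\sum_{k\in N(i)}q_{ik}$. For a utility function $u$, consider

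$$
\begin{aligned}
&\underset{x}{\text{maximize}}&&u(x)&&&&\text{(5a)}\\
&\text{subject to}&&M_ix_i+\sum_{k\in N(i)}\rho_{ik}x_k\le M_i+T_i-\sum_{h\in D_i}q_{ih}&&i\in V,&&\text{(5b)}\\
&&&x\in\{0,1\}^V.&&&&\text{(5c)}
\end{aligned}
$$

**Corollary 7.** *In every feasible solution of (5), each open node $i$ is infected with probability at most $T_i$. Every $x\in\{0,1\}^V$ that satisfies $U_i(S_i(x))\le T_i/(34\sqrt{d_i})$ at each open node is feasible for (5).*

*Proof.* If $x_i=0$, then (5b) holds because $\rho_{ik}\le q_{ik}$ for all $k$ and $\rho_{ih}=0$ for $h\in D_i$. If $x_i=1$, then (5b) says that $\kappa_{D_i}(S_i(x))\le T_i$. Apply (3) and Proposition 6. $\square$

Each constraint (5b) is an ordinary knapsack constraint, so standard cover inequalities apply to it directly.

### 3.3 Retaining More Pairs

For $m<2d$, the bound $7d^2/m$ exceeds the trivial bound $d$. The remaining case is the following.

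**Proposition 8.** *Let $2d\le m\le\binom d2$. One can compute in polynomial time a set $F$ of at most $m$ pairs such that*

$$U(S)\le\lambda\ \Rightarrow\ U_F(S)\le\frac{7d^2}{m}\lambda,\qquad H(S)\le\lambda\ \Rightarrow\ \hat g_F(S)\le\frac{7d^2}{m}\lambda.$$

*Proof.* Let $a=\lfloor2d^2/m\rfloor$, so that $3a+2\le7d^2/m$. Apply Lemma 5(a) with $K=J$ and $\nu$ uniform. Let $F$ consist of $F_D$ and all pairs $\{j,k\}$ with $j\in J$ and $k\in C_j(D)\setminus\{j\}$. Then $|F|\le d-1+d^2/(a+1)\le m$.

Suppose that $U(S)\le\lambda$, and let $(B_j)$ be an $F$-system. The set $Z=\bigcup_{h\in D}B_h$ has measure at most $3a\lambda$. Since $F_D\subseteq F$, the sets $B'_k=B_k\setminus Z$ satisfy $\mu(B'_k)\le\rho_k(D)$.

Take distinct $j,k\in J$. If $k\in C_j(D)$, the pair is retained, and $\mu(B'_k\setminus B'_j)\le c_{jk}$. Otherwise $\mu(B'_k\setminus B'_j)\le\rho_k(D)\le c_{jk}$. By Lemma 4, the sets $B'_k$ have value at most $2\lambda$ on $S$. Lemma 3 now gives $U_F(S)\le(3a+2)\lambda$.

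Suppose next that $H(S)\le\lambda$, and root an optimal forest for $S$. Add the hubs and make each of them a root. For each arc $(j,k)$ with $k\notin D$, keep the arc if $k\in C_j(D)$. Otherwise attach $k$ as in $F_D$, at cost $\rho_k(D)\le c_{jk}$. Every new arc leaves a root, so the result is a forest in $F$ on $S\cup D$. By (1), its cost is at most $(3a+1)\lambda$. $\square$

### 3.4 One Tree for All Thresholds

The preceding selections depend on $\lambda$. If the comparison is with Hunter's bound, a single tree serves all levels, with a smaller constant. We do not claim that this tree can be found in polynomial time.

**Proposition 9.** *Every family of $d$ events has a spanning tree $\mathcal T$ such that $\hat g_{\mathcal T}(S)\le\sqrt{2d}\,H(S)$ for all $S\subseteq N$.*

*Proof.* Let $\beta=\lfloor\sqrt{2d}\rfloor$ and $D_0=\emptyset$. For $a=1,\dots,\beta$, let $R_a$ minimize $H$ among the sets with at least $\beta-a+2$ elements outside $D_{a-1}$. Take $R_a=\emptyset$ if there is no such set, and put $D_a=D_{a-1}\cup R_a$.

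Root an optimal forest for $R_a$. Give each element of $D_a\setminus D_{a-1}$ the parent, or the root status, that it has in this forest. Its parent either lies in $D_{a-1}$ or precedes it in the forest, so no cycle arises. Extend the resulting forest to a spanning tree $\mathcal T$. Each $D_a$ is closed under taking parents, so

$$g_{\mathcal T}(D_a)\le H(R_1)+\dots+H(R_a).$$

Given $S$, let $a\in\{0,\dots,\beta\}$ be least with $|S\setminus D_a|\le\beta-a$. Such an index exists. Otherwise $S$ is eligible at every step and has an element outside $D_\beta$, which gives

$$d\ge1+2+\dots+(\beta+1)>d.$$

By minimality, $S$ is eligible at steps $1,\dots,a$, so $H(R_1),\dots,H(R_a)\le H(S)$. Make each element of $S\setminus D_a$ a root, at cost $q_k\le H(S)$. Then $g_{\mathcal T}(S\cup D_a)\le aH(S)+(\beta-a)H(S)$. $\square$

## 4 Lower Bounds

Both constructions have small events that lie inside large ones. Closing everything except one large event and some of its subsets is safe. The retained pairs cannot prove this, because too many containments must be discarded.

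### 4.1 Lower Estimates and Approximate Data

**Proposition 10.** *There is an absolute constant $c_0>0$ with the following property. For $d-1\le m\le\binom d2$, put $\Gamma=c_0\min\{\sqrt d/\log^{3/2}d,\ d^2/m\}$. There are $d$ events and a level $\lambda$ such that every $F$ with $|F|\le m$ has a set $S$ with $H(S)\le\lambda$ and the following two properties.*

*(a) $U_F(S)\ge\Gamma\lambda$.*

*(b) For each $\epsilon\in(0,1]$, some joint law gives the union over $S$ probability at least $\epsilon\Gamma\lambda$. It agrees with the true law within a factor $1\pm\epsilon$ on each event, and on each of the four cells of the joint table of each pair in $F$.*

*Proof.* If $\Gamma\le1$, take $S=\{1\}$ and $\lambda=q_1$ for any family with $0<q_1<1$. Put

$$n=\lfloor d/2\rfloor,\qquad Q=\lceil8\ln n\rceil,\qquad\gamma_0=\max\big\{\sqrt{Q^3/n},\ 4m/n^2\big\}.$$

For small enough $c_0$, we may thus assume that $d\ge4$ and $\gamma_0\le1/8$, and it suffices to prove the claims with $\Gamma=1/(128\gamma_0)$.

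Let $t$ be the largest integer with $\gamma:=(1-1/Q)^t\ge\gamma_0$. Then $\gamma<2\gamma_0\le1/4$. Since $(1-1/Q)^Q\ge1/4$ and $\gamma\ge1/n$, we have $Q<t\le Q\ln n\le Q^2/8$.

*The containment pattern.* Write $[Q]=\{1,\dots,Q\}$. Two uniformly random words in $[Q]^t$ agree in at least $Q$ positions with probability at most

$$\binom tQQ^{-Q}\le(e/8)^Q\le e^{-Q}\le n^{-8}.$$

We can therefore fix words $\zeta_1,\dots,\zeta_n$ that pairwise agree in fewer than $Q$ positions. Draw further words $\xi_1,\dots,\xi_n$ independently and uniformly. Let $I_\ell$ be the set of indices $v$ such that $\xi_v$ differs from $\zeta_\ell$ in every position.

Each $v$ lies in $I_\ell$ with probability $\gamma$. If $\zeta_\ell$ and $\zeta_{\ell'}$ agree in $a<Q$ positions, then $v$ lies in $I_\ell\cap I_{\ell'}$ with probability

$$(1-1/Q)^a(1-2/Q)^{t-a}\le(1-1/Q)^{2t-a}\le4\gamma^2.$$

Consider the conditions

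$$\xi_v\ne\xi_{v'},\qquad|I_\ell|\ge\gamma n/2,\qquad|I_\ell\cap I_{\ell'}|\le8\gamma^2n\qquad(v\ne v',\ \ell\ne\ell'). \tag{6}$$

By Chernoff's bounds, they fail with probabilities at most $Q^{-t}$, $e^{-\gamma n/8}$ and $e^{-4\gamma^2n/3}$, respectively. Since $\gamma^2n\ge Q^3$, each of these is at most $e^{-Q}\le n^{-8}$. There are $n^2$ conditions, so we can fix words that satisfy all of them.

*The events.* Let $\Lambda=Qt\le Q^3/8$. The sample space consists of $[t]\times[Q]$ and $n$ further disjoint sets $Z_1,\dots,Z_n$, each of size $\Lambda$. Every outcome has probability $w=1/((n+1)\Lambda)$. Define

$$X_v=\{(s,\xi_v(s))\mid s\in[t]\},\qquad Y_\ell=Z_\ell\cup\{(s,z)\mid z\ne\zeta_\ell(s)\},$$

and add an empty event if $d$ is odd. Then $X_v\subseteq Y_\ell$ if and only if $v\in I_\ell$, and no $X_v$ contains another. Put $\lambda=2\Lambda w$, so that $P(Y_\ell)\le\lambda<1$.

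*The response.* Let $|F|\le m\le\gamma n^2/4$. Some $Y_{\ell_0}$ is paired in $F$ with at most $\gamma n/4$ of the events $X_v$. Let $I$ be the set of $v\in I_{\ell_0}$ for which $X_v$ is not paired with $Y_{\ell_0}$. By (6), $|I|\ge\gamma n/4$. Let $S$ index $Y_{\ell_0}$ and the events $X_v$ with $v\in I$. The star centered at $Y_{\ell_0}$ gives $H(S)\le P(Y_{\ell_0})\le\lambda$.

*An $F$-system.* Give each point of $I$ mass $\eta w$, where $\eta=\Lambda/(8\gamma^2n)\le1$. Assign the set $\{v\}$ to $X_v$ for $v\in I$. Assign $I\cap I_\ell$ to $Y_\ell$ for $\ell\ne\ell_0$, and the empty set to every other event. We check (4).

- The set assigned to $Y_\ell$ has measure at most $8\gamma^2n\eta w=P(Z_\ell)$, by (6). No other event meets $Z_\ell$, so all constraints with $Y_\ell$ in the role of $k$ hold.
- The set assigned to $X_v$ has measure at most $w\le P(X_v)$. Let $v\in I$, and let $X_v$ be paired with an event $A$. If $X_v\not\subseteq A$, then $P(X_v\setminus A)\ge w$. If $X_v\subseteq A$, then $A=Y_\ell$ with $\ell\ne\ell_0$ and $v\in I_\ell$, so the difference of the assigned sets is empty.

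The value on $S$ is $|I|\eta w$. It is less than 1, and

$$|I|\eta w\ge\frac{\Lambda w}{32\gamma}=\frac{\lambda}{64\gamma}\ge\frac{\lambda}{128\gamma_0}.$$

Lemma 3 proves (a).

For (b), complete the system to a probability law $P''$ by adding an outcome that lies in no event. We claim that $P''\le2P$ on each event and on each cell of a retained pair. For the events and the two difference cells, this follows from (4). The cell in which neither event occurs has true probability at least $1-3/(n+1)\ge1/2$.

An intersection can have positive $P''$-probability in only two cases. If $X_v\subseteq Y_\ell$, its $P''$-probability is at most $w$ and its true probability is $tw$. For two events $Y_\ell$ and $Y_{\ell'}$, its $P''$-probability is at most $\Lambda w$ and its true probability is at least $(Q-2)tw\ge\Lambda w/2$. This proves the claim, and the mixture $(1-\epsilon)P+\epsilon P''$ has the required properties. $\square$

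### 4.2 Exact Data

When $m=O(d)$, the logarithm can be removed, and the alternative law can match the retained data exactly.

**Proposition 11.** *There is an absolute constant $c_1>0$ with the following property. For $d-1\le m\le\binom d2$, there are $d$ events and a level $\lambda$ such that every $F$ with $|F|\le m$ has a set $S$ with*

$$H(S)\le\lambda,\qquad U^=_F(S)\ge c_1\sqrt d\,(d/m)^4\,\lambda.$$

The proof is deferred to Appendix B. It follows that the order $\sqrt d$ in Propositions 6 and 9 cannot be improved by any choice of $O(d)$ pairs, however their values are used.

## 5 Conclusion

A maximum spanning tree that is fixed before the response can be nearly as conservative as the union bound. A forest of stars with suitable hubs has the best worst-case loss, up to a constant, among all choices of linearly many pairs, and it leads to ordinary knapsack constraints. With lower estimates or approximate data, a polynomial improvement requires about $d^{3/2}$ pairs, and a constant loss requires a constant fraction of all pairs.

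These guarantees concern thresholds rather than utility at a fixed threshold. The constant 34 makes Proposition 6 an asymptotic statement, and we do not claim that (5) outperforms the formulation of [4] on every instance. Two questions remain open. One is the factor $\log^{3/2}d$ in Theorem 1 for intermediate $m$. The other is the tradeoff for exact data when $m$ is polynomially larger than $d$, where Proposition 11 does not match the upper bounds.

## A Proof of Lemma 5

We follow the lottery and iterated rounding arguments of [3, 8].

(a) Draw $j,h_1,\dots,h_a$ independently from $\nu$, and let $D=\{h_1,\dots,h_a\}$. If $k\in C_j(D)$, then $c_{jk}$ is the strict minimum of $a+1$ exchangeable values. This has probability at most $1/(a+1)$. Summing over $k\in K$ gives the claim in expectation.

To derandomize, suppose that a partial set $D'$ has been chosen and $a'$ draws remain. For fixed $j$, the conditional probability that $k\in C_j(D)$ is $\nu(\{h\mid c_{hk}>c_{jk}\})^{a'}$ if $k\in C_j(D')$, and zero otherwise. The method of conditional expectations therefore applies.

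(b) If $b\ge|J|$, take $D=J$, which has empty clusters. Otherwise we use the following step. Given a nonempty $K\subseteq J$ and an integer $0\le a\le d$, it finds $D^*$ and $K^*\subseteq K$ with $|D^*|\le a$ and $|K^*|\ge|K|/2$ such that

$$|C_j(D)\cap K^*|\le\frac{4|K|}{a+1}\qquad\text{for all }j\in J\text{ and all }D\supseteq D^*. \tag{7}$$

Let $L=\lceil2(a+1)\log_2d\rceil$, and give each $j\in J$ weight 1. For $t=1,\dots,L$, obtain $D_t$ from (a), with $\nu$ proportional to the current weights. Then multiply the weight of $j$ by $1+z_{jt}$, where $z_{jt}=|C_j(D_t)\cap K|/|K|$.

The total weight grows by a factor of at most $1+1/(a+1)$ in each iteration. Since $1+z\ge2^z$ on $[0,1]$, every $j$ satisfies

$$\frac1L\sum_tz_{jt}\le\frac{\log_2d}{L}+\frac{\log_2e}{a+1}\le\frac2{a+1}.$$

Let $\tau_k$ be a median of $\rho_k(D_1),\dots,\rho_k(D_L)$. If $c_{jk}<\tau_k$, then $k\in C_j(D_t)$ for at least half of the indices $t$. So for each $j$, at most $4|K|/(a+1)$ elements $k\in K$ have $c_{jk}<\tau_k$. By averaging, some $D_t$ has $\rho_k(D_t)\le\tau_k$ for at least half of the elements of $K$. Take this set as $D^*$ and these elements as $K^*$. Adding hubs cannot increase $\rho_k$, so (7) follows.

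Now start with $K=J$. In round $i=0,1,\dots$, apply the step with $a_i=\lfloor(b/3)(2/3)^i\rfloor$ and remove $K^*$ from $K$. Stop when $K$ is empty, which takes $O(\log d)$ rounds. The union $D$ of the sets $D^*$ has size at most $\sum_ia_i\le b$. By (7),

$$|C_j(D)|\le\sum_{i\ge0}\frac{4\cdot2^{-i}d}{(b/3)(2/3)^i}=\frac{48d}{b}.\qquad\square$$

## B Proof of Proposition 11

If $d<8$, a singleton $S$ suffices for small $c_1$. Otherwise choose a prime $p$ with $\sqrt{d/8}\le p\le\sqrt{d/2}$. Let $k$ be the least odd integer that is at least $64m/d$. Then $3\le k\le68m/d$ and $m\le kp^2/8$. If $k>p$, the claimed factor is at most 1 for small $c_1$, and a singleton again suffices. So assume that $k\le p$.

**The events.** Take the lines of $k$ parallel classes in the affine plane $\mathbb F_p^2$. There is an event $X_v$ for each point and an event $Y_\ell$ for each of these lines. This gives $p^2+kp\le d$ events, and the remaining events are empty. We describe a finite measure $\mu$ in three parts and normalize at the end.

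1. The first part has mass 1 and carries independent variables of mean zero. For a line, $\sigma_\ell$ equals $1$ with probability $1-1/k$ and equals $1-k$ otherwise. For a point, $\sigma_v$ is a uniform sign. The event $Y_\ell$ occurs when $\sigma_\ell=1$. Let $E_v$ be the event that all $k$ lines through $v$ occur. The event $X_v$ occurs when $E_v$ occurs and $\sigma_v=1$.
2. The second part has mass 1. The events $Y_\ell$ are independent with probability $1/2$, and no $X_v$ occurs.
3. The third part has, for each line $\ell$, an outcome of mass 1 that lies only in $Y_\ell$.

Thus $\mu(Y_\ell)<5/2$, and $X_v\subseteq Y_\ell$ whenever $v\in\ell$.

**The response.** Regard $F$ as a graph. At most $4m/k\le p^2/2$ points have degree greater than $k/2$. Each other point lies on at least $k/2$ lines to which it is not adjacent. Hence some line $\ell_0$ contains at least $p/4$ points that have degree at most $k/2$ and are not adjacent to $\ell_0$.

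Greedily choose among these points an independent set $I$ of $F$ with $|I|\ge p/(4k)$. Let $S=I\cup\{\ell_0\}$. The star centered at $\ell_0$ has cost $\mu(Y_{\ell_0})<5/2$.

We now change $\mu$ in three steps, so that all marginals and all retained intersections end at their original values.

**Step 1.** For $v\in I$, let $\mathcal L_v$ be the set of lines adjacent to $v$ in $F$ that do not pass through $v$. Let $\mathcal P_v$ be the set of points adjacent to $v$. Put

$$\phi_v=\Big(1-\sum_{\ell\in\mathcal L_v}\sigma_\ell\Big)\Big(1-\sum_{v'\in\mathcal P_v}\sigma_{v'}\Big).$$

Then $|\phi_v|\le(1+k(k-1)/2)(1+k/2)\le k^3/2$. Conditional on $E_v$, the variable $\phi_v$ has mean 1. Its mean becomes zero if we also condition on $Y_\ell$ for some $\ell\in\mathcal L_v$, or on $X_{v'}$ for some $v'\in\mathcal P_v$. In each case one factor has conditional mean zero and is independent of the other.

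In the first part of the space, redefine $X_v$ for $v\in I$. Given all the variables $\sigma$, let it occur with probability $\mathbf 1_{E_v}(1/2-\phi_v/k^3)$. The events $X_{v'}$ with $v'\in\mathcal P_v$ are unchanged, because $I$ is independent. This lowers $\mu(X_v)$, and $\mu(X_v\cap Y_\ell)$ for each line $\ell$ through $v$, by

$$\eta=(1-1/k)^k/k^3\in\big[1/(4k^3),\,1/k^3\big].$$

No other marginal or retained intersection changes.

**Step 2.** Call the $k-1$ lines through $v\in I$ other than $\ell_0$ the *block* of $v$. Distinct points of $I$ have disjoint blocks. For each $v\in I$, add an outcome of mass $\eta$ that lies exactly in $X_v$ and in the events of its block.

Since $\{v,\ell_0\}\notin F$, this restores all retained data that involve points. It raises by $\eta$ the marginal of each line in a block, and the intersection of each pair of lines in a common block.

**Step 3.** Restore the marginals by removing mass $\eta$ from the corresponding outcomes of the third part. To restore the intersections, modify the second part independently for each block. With probability $4(k-2)\eta\le1$, let a uniformly random half of the block occur in place of the independent choices.

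Under a random half, two lines of the block occur together with probability $\frac14-\frac1{4(k-2)}$. Their intersection therefore falls by exactly $\eta$. Marginals and all other intersections are unchanged. The total mass is now short by $(k-2)\eta|I|$, which we place on an outcome that lies in no event.

The new measure has the same total mass, marginals and retained intersections as $\mu$. The outcomes of Step 2 give the union over $S$ a measure of at least $\eta|I|\ge p/(16k^4)$. Divide both measures by the total mass $kp+2$, and put $\lambda=5/(2(kp+2))$. Then $H(S)\le\lambda$ and

$$\frac{U^=_F(S)}{\lambda}\ge\frac{p}{40k^4}\ge c_1\sqrt d\,(d/m)^4.\qquad\square$$
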